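# FINITE-SAMPLE RATES FOR THE ROBUST PROJECTION PURSUIT ESTIMATOR OF AN ELLIPTIC DISPERSION MATRIX IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Chen estimate a dispersion matrix $\Sigma$ by successively maximizing, or minimizing, a robust scale over orthogonal directions. They proved consistency at a fixed elliptic distribution. This paper gives finite-sample bounds for their estimator, for elliptic data with known centre and an M-scale of Huber or biweight type. No condition is placed on the gaps or the condition number of $\Sigma$.

Suppose that the variance is finite and that a fraction $\varepsilon$ of the $n$ observations, a fixed margin below the breakdown point, is replaced arbitrarily. In dimension $p$, the minimizing procedure has normalized entropy loss $O_P(p/n+\varepsilon)$ when $p/n$ is small. The maximizing procedure has squared relative Frobenius error $O_P(r/n+\varepsilon)$ when $r/n$ is small, where $r=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$; here $p$ may exceed $n$. The constants depend only on the scale, the margin and the one-dimensional marginal law. Weaker bounds, which still give consistency, hold without any moments.

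The terms $p/n$ and $r/n$ are of minimax order at the normal model. The term $\varepsilon$ is the exact order of the worst-case loss of the corresponding functionals.

## 1. Introduction

Projection pursuit (PP) turns a one-dimensional robust scale into an estimator of principal components and of a dispersion matrix. Following a suggestion of Huber [9], Li and Chen [13] developed this estimator. Their main results (Theorems 4.4 and 4.5 of the report) give its consistency at any fixed elliptic density, with multiple eigenvalues allowed. The proof uses compactness and gives no rate.

Later work found the asymptotic normal distributions [6] and influence functions [5] of the components in fixed dimension. Bali et al. [2] proved consistency, in Hilbert space, of finitely many leading components with distinct eigenvalues. Lerman et al. [12] noted the lack of overall guarantees for PP algorithms. The closest finite-sample work seems to be that of Jambulapati et al. [10] on deflation with an abstract approximate eigenvector routine. They control explained variance without loss and without gap conditions, while their bounds on angles deteriorate with the number of components. We know of no earlier optimal rate for the whole PP matrix when the dimension grows. The obstacle is that each direction is sought in a subspace determined by all the earlier errors.

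Let $p\ge2$ and $X=AW$, where $A$ is nonsingular, $W$ is spherically distributed in $R^p$, and $P(W=0)=0$. Let $G$ be the law of one coordinate of $W$, and put $\Sigma=AA^T$. Let $S$ be a scale equivariant functional, and normalize $W$ so that $S(G)=1$. Given a distribution $F$, write $F^b$ for its image under $y\mapsto b^Ty$, and put

$$s(b)=S(F^b),\qquad \sigma(b)=(b^T\Sigma b)^{1/2}.$$

For an orthonormal basis $a_1,\dots,a_p$, put $V_i=\operatorname{span}(a_i,\dots,a_p)$, $V_{p+1}=\{0\}$, $s_i=s(a_i)$ and

$$\hat\Sigma=\sum_{i=1}^p s_i^2a_ia_i^T. \tag{1.1}$$

We call (1.1) a MAXIMIZING (MINIMIZING) VERSION if each $a_i$ maximizes (minimizes) $s$ on the unit sphere of $V_i$. The results hold for every such version. Errors are measured by

$$L_E(\hat\Sigma,\Sigma)=\frac1p\left\{\operatorname{tr}(\hat\Sigma^{-1}\Sigma)-\log\det(\hat\Sigma^{-1}\Sigma)-p\right\},\qquad L_F(\hat\Sigma,\Sigma)=\frac{\|\hat\Sigma-\Sigma\|_F^2}{\|\Sigma\|_F^2}.$$

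Finally, put

$$\tau=\operatorname{tr}\Sigma,\qquad r=r(\Sigma)=\frac{\tau^2}{\|\Sigma\|_F^2}\le p,\qquad \omega(u)=\int\min(uy^2,1)\,dG(y).$$

Always $\omega(u)\to0$ as $u\to0$, and $\omega(u)\le\nu u$ if $G$ has finite variance $\nu$.

The main results, Theorems 4.1 and 4.3, concern the M-scales of Section 2. Let at most $\varepsilon n$ of $n$ independent observations be replaced, with $\varepsilon$ a fixed margin below the breakdown point, and let $x\ge1$. Each of the following bounds holds with probability at least $1-5e^{-x}$, provided its $\omega$-term is below a constant:

$$\begin{aligned}
L_E&\le C\{\omega((p+x)/n)+\varepsilon\}&&\text{for minimizing versions},\\
L_F&\le C\{\omega((r+x)/n)+\varepsilon\}&&\text{for maximizing versions}.
\end{aligned}$$

The constants depend on $S$, $G$ and the margin, but not otherwise on $n$, $p$ or $\Sigma$. In the normal and multivariate $t$ families, $G$ is the same in every dimension.

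Section 2 bounds the increments of the equation defining the M-scale. Section 3 expresses both losses in the estimated basis, which avoids tracking errors from step to step. Section 4 contains the rates and their lower bounds, Section 5 treats robustness, and Section 6 discusses what remains open.

## 2. M-Estimators for Scale over All Directions

Fix $0<\beta<1$ and $k>0$. Let $\psi$ be odd, of bounded variation, positive on $(0,k)$ and zero on $[k,\infty)$, with $\psi(y)/y$ bounded. Put $\rho(y)=\int_0^y\psi$ and assume $\rho(k)=1$. Unless stated otherwise,

$$S(H)=\inf\Big\{t>0:\int\rho(y/t)\,dH(y)\le\beta\Big\}. \tag{2.1}$$

This covers Huber's choice $\rho(y)=\min(y^2/k^2,1)$, which is used in [13], and Tukey's biweight. Put $M(b)=\int\rho(b^Ty)\,dF(y)$. By monotonicity and continuity, for $t>0$,

$$s(b)\le t\iff M(b/t)\le\beta,\qquad\text{and}\qquad M(b/s(b))=\beta\ \text{ if }s(b)>0. \tag{2.2}$$

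Let $m(z)=\int\rho(e^zy)\,dG(y)$ and $\varphi(y)=y\psi(y)$. The law $G$ has no atoms and charges every interval $(0,t)$. Hence $m$ increases from $0$ to $1$, $m(0)=\beta$, and $m'(z)=\int\varphi(e^zy)\,dG(y)$ is bounded, continuous and positive.

Fix $0\le\varepsilon_0<\min(\beta,1-\beta)$, and choose $\eta$, $K\ge1$, $\gamma$ and $T_0$ so that

$$\begin{gathered}
4\eta=\min(\beta,1-\beta)-\varepsilon_0,\qquad m(-K)\le\eta,\qquad m(K)\ge1-\eta,\\
2\gamma=\min_{|z|\le K+1}m'(z),\qquad 24\,\omega(T_0^{-2})\le\eta .
\end{gathered}$$

From now on $C,c,c_0,c_1,\dots$ are positive constants depending only on $\rho,\beta,G,\varepsilon_0$. The values of $C$ and $c$ may change between occurrences.

Let $X_j=AW_j$, $1\le j\le n$, be independent copies of $X$. Write $W_j=R_jU_j$, where $U_j$ is uniform on the sphere of radius $\sqrt p$ and independent of $R_j>0$. Let $\zeta$ be distributed as a coordinate of $U_1$. Three standard facts will be used.

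(F1) For a unit vector $e$, $E(e^TU_1)^2=1$ and $E\exp\{c(e^TU_1)^2\}\le2$ ([18], Theorem 3.4.6).

(F2) Let $w_j$ be points of a $q$-dimensional space, $t_j$ real numbers, and $\epsilon_j$ independent random signs. Then
$$E\sup_H\Big|\sum_j\epsilon_jt_j1\{w_j\in H\}\Big|\le C\Big(q\sum_jt_j^2\Big)^{1/2},$$
the supremum being over half-spaces ([17], Theorem 2.6.4 and Corollary 2.2.8).

(F3) The empirical distribution function of $n$ i.i.d. variables is uniformly within $\sqrt{x/n}$ of the true one, except with probability at most $2e^{-x}$ [14].

We centre conditionally on the radii. Let $J\subset\{1,\dots,n\}$ depend only on the radii, and put

$$N=n-|J|,\qquad v=1+\frac1n\sum_{j\in J}R_j^2,\qquad m_n(z)=\frac1n\sum_{j=1}^nE_\zeta\,\rho(e^zR_j\zeta),$$

$$D(b)=\frac1n\sum_{j\in J}\big\{\rho(b^TX_j)-E[\rho(b^TX_j)\mid R_j]\big\}.$$

Note that $D(0)=0$.

**LEMMA 2.1.** Let $\mathcal E$ be a fixed subspace of dimension $q\ge1$, and let $x\ge1$. Given the radii, with probability at least $1-e^{-x}$,

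$$|D(b)-D(b')|\le C\sqrt{v(q+x)/n}\;\sigma(b-b')\qquad\text{for all }b,b'\in\mathcal E .$$

*Proof.* All expectations are conditional on the radii. For a unit vector $e\in A^T\mathcal E$, put

$$Y_e=\sup_{y\in A^T\mathcal E}\ \sum_{j\in J}\big\{\psi(y^TW_j)e^TW_j-E\,\psi(y^TW_j)e^TW_j\big\}.$$

We have $\rho(t')-\rho(t)=(t'-t)\int_0^1\psi(t+w(t'-t))\,dw$ and $|A^Tb|=\sigma(b)$. Therefore

$$n|D(b)-D(b')|\le\sigma(b-b')\sup_eY_e.$$

The sum defining $Y_e$ is linear in $e$. So $\sup_eY_e$ is at most twice the maximum over a $\frac12$-net of the unit sphere, and there is such a net with at most $5^q$ points.

Fix $e$. Write $\psi=\psi_1-\psi_2$, with $\psi_l$ nondecreasing and $0\le\psi_l\le C$. Then $\psi_l(y^Tw)=\int_0^C1\{\psi_l(y^Tw)>t\}\,dt$. Each integrand is constant or the indicator of a half-space, as a function of the projection of $w$ on $A^T\mathcal E$. Symmetrization, (F2) and (F1) give

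$$EY_e\le C\,E\Big(q\sum_{j\in J}(e^TW_j)^2\Big)^{1/2}\le C\sqrt{qnv}.$$

Replacing $U_j$ by $U_j'$ changes $Y_e$ by at most $CR_j(|e^TU_j|+|e^TU'_j|)$. So the martingale difference $\Delta_j$ obtained by revealing $U_j$, $j\in J$, satisfies $|\Delta_j|\le CR_j(|e^TU_j|+1)$. It has conditional mean zero, and hence (F1) yields
$$E(e^{\lambda\Delta_j}\mid U_1,\dots,U_{j-1})\le e^{C\lambda^2R_j^2}\qquad\text{for all real }\lambda.$$
Consequently $P(Y_e>EY_e+C\sqrt{tnv})\le e^{-t}$. Take $t=x+q\log5$ and sum over the net. ∎

The next lemma removes the dimension. For $d>0$, let $Q_d$ be the spectral projection of $\Sigma$ for the eigenvalues not exceeding $d/2$, and put

$$\delta(d)^2=\frac vn\Big(\frac\tau d+x\Big).$$

**LEMMA 2.2.** Let $x\ge1$. Given the radii, with probability at least $1-e^{-x}$, for all $d>0$ and all $b,b'\in R^p$,

$$|D(b)-D(b')|\le C\delta(d)\big\{\sigma(b-b')+\sqrt d\,|Q_db|+\sqrt d\,|Q_db'|\big\}.$$

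*Proof.* Fix an eigenbasis of $\Sigma$, ordered by decreasing eigenvalue. For each $q\le p$, apply Lemma 2.1 to the span of the first $q$ vectors, with $x+q$ in place of $x$. The total failure probability is at most $e^{-x}$.

Given $d$, let $\Pi_l$, $l\ge0$, be the spectral projection for the eigenvalues exceeding $d2^{-l-1}$, and let $q_l$ be its rank. Then $\Pi_0=I-Q_d$, and $\Pi_l=I$ for large $l$. Each eigenvalue $\lambda$ contributes at most $4\lambda$ to $\sum_lq_ld2^{-l}$, so this sum is at most $4\tau$. Also, for $l\ge1$,
$$\sigma((\Pi_l-\Pi_{l-1})b)^2\le d2^{-l}|(\Pi_l-\Pi_{l-1})b|^2.$$
Telescoping and the Cauchy–Schwarz inequality give

$$|D(b)-D(\Pi_0b)|\le C\sum_{l\ge1}\Big\{\frac{v(q_l+x)d2^{-l}}n\Big\}^{1/2}|(\Pi_l-\Pi_{l-1})b|\le C\delta(d)\sqrt d\,|Q_db|.$$

The same holds for $b'$. Finally, $q_0\le2\tau/d$ and $\sigma(\Pi_0y)\le\sigma(y)$ for all $y$, so $|D(\Pi_0b)-D(\Pi_0b')|\le C\delta(d)\sigma(b-b')$. ∎

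**LEMMA 2.3.** Let $1\le x\le n$ and $u>0$. The following statements fail with probabilities at most $2e^{-x}$, $e^{-x}$ and $e^{-x}$, respectively.

(1) $\sup_z(|m_n-m|+|m_n'-m'|)\le C\sqrt{x/n}$, and $n^{-1}\#\{j:R_j>T_0\}\le\eta+\sqrt{x/n}$.

(2) For $J=\{j:uR_j^2\le1\}$, we have $uv+N/n\le u+48\,\omega(u)+x/n$.

(3) $n^{-1}\sum_j|AU_j|^2\le C\tau$.

*Proof.* Since $E\zeta^2=1$ and $E\zeta^4\le3$, the Paley–Zygmund inequality gives $P(\zeta^2\ge\frac12)\ge\frac1{12}$. Hence

$$E\min(uR_1^2,1)\le24\,\omega(u), \tag{2.3}$$

and in particular $P(R_1>T_0)\le\eta$.

(1) Apply (F3) to the radii. The second assertion is immediate. The functions $t\mapsto\rho(e^zt\zeta)$ and $t\mapsto\varphi(e^zt\zeta)$ have total variation bounded uniformly in $z$ and $\zeta$. Integrating by parts and averaging over $\zeta$ gives the first.

(2) The variables $Z_j=\min(uR_j^2,1)$ have average $u(v-1)+N/n$, and $Ee^{Z_j}\le\exp(2EZ_j)$. Apply Markov's inequality to $\exp\sum Z_j$ and use (2.3).

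(3) The variable $|AU_j|^2/\tau$ is a convex combination of squared coordinates of $U_j$ in an eigenbasis of $A^TA$. By (F1) and convexity, $E\exp(c|AU_j|^2/\tau)\le2$. So $c\sum_j|AU_j|^2/\tau$ exceeds $2n$ with probability at most $e^{-n}$. ∎

## 3. The Losses in the Estimated Basis

Consider any matrix of the form (1.1). Let $P_i$ be the orthogonal projection on $V_i$, and put

$$d_i=\sigma(a_i)^2,\qquad g_i=|P_{i+1}\Sigma a_i|,\qquad \mu_i=\max_{a\in V_i,\,|a|=1}\sigma(a)^2,\qquad z(a)=\log\frac{\sigma(a)}{s(a)} .$$

Let $h_i$ be the projection of $a_i$ on $V_{i+1}$ in the inner product defined by $\Sigma$. The ratio $\alpha_i=\sigma(h_i)/\sigma(a_i)<1$ is the multiple correlation of $a_i$ with the later directions. Write $z_i=z(a_i)$.

**LEMMA 3.1.**

(1) If all $s_i>0$, then $pL_E=\sum_i(e^{2z_i}-1-2z_i)-\sum_i\log(1-\alpha_i^2)$.

(2) $\|\hat\Sigma-\Sigma\|_F^2=\sum_i(s_i^2-d_i)^2+2\sum_ig_i^2$, and $\sum_i|\Sigma a_i-d_ia_i|^2=2\sum_ig_i^2$.

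(3) $g_i^2\le d_i(\mu_i-d_i)$, $\ \sum_id_i=\tau$, and $\sum_id_i^2\le\|\Sigma\|_F^2$.

*Proof.* In the basis $(a_i)$, the matrix $\hat\Sigma$ is diagonal. The matrix $\Sigma$ has diagonal entries $d_i$, and the part of its $i$th column below the diagonal has length $g_i$. This gives (2) and the last two assertions of (3).

Gram–Schmidt orthogonalization in the inner product of $\Sigma$, starting from $a_p$, gives $\det\Sigma=\prod_id_i(1-\alpha_i^2)$. This proves (1).

The compression $B$ of $\Sigma$ to $V_i$ satisfies $B^2\preceq\mu_iB$. Hence $d_i^2+g_i^2=|Ba_i|^2\le\mu_id_i$. ∎

**THEOREM 3.1.** Let $S$ be any scale equivariant functional, and suppose $|z(a)|\le t$ for all $a\ne0$. Then $L_E\le3(e^{4t}-1)$ for minimizing versions, and $L_F\le3(e^{4t}-1)$ for maximizing versions.

*Proof.* The vector $a_i-h_i$ lies in $V_i$, and has length at least $1$ because $h_i\perp a_i$. For a minimizing version, therefore,

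$$s(a_i-h_i)\ge s_i. \tag{3.1}$$

Since $\sigma(a_i-h_i)^2=d_i(1-\alpha_i^2)$, it follows that $1-\alpha_i^2\ge e^{-4t}$. Lemma 3.1(1) gives $L_E\le e^{2t}-1+2t$.

For a maximizing version, $\mu_i\le e^{2t}s_i^2\le e^{4t}d_i$. Lemma 3.1(2) and (3) give $L_F\le(e^{2t}-1)^2+2(e^{4t}-1)$. ∎

With a uniform sampling error $t$ of order $\sqrt{p/n}$, this gives only the square root of the desired rate. The next section uses increments instead.

## 4. Rates of Convergence at Elliptic Distributions

In this section $F$ is the empirical distribution after at most $\varepsilon n$ of the $X_j$ have been replaced, where $0\le\varepsilon\le\varepsilon_0$. The replacements may depend on the whole sample. The quantities $D$, $m_n$ and $v$ still refer to the original observations. With $\varepsilon'=\varepsilon+N/n$, the bound $0\le\rho\le1$ gives

$$|M(b)-m_n(\log\sigma(b))-D(b)|\le\varepsilon'\qquad(b\neq0). \tag{4.1}$$

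Choose $c_1$ so small that Lemma 2.3(1), together with $\max(N,x)\le c_1n$, implies

$$N/n\le\eta,\qquad\sqrt{x/n}\le\eta,\qquad\sup|m_n-m|\le\eta,\qquad m_n'\ge\gamma\ \text{ on }[-K-1,K+1]. \tag{4.2}$$

**LEMMA 4.1.** Assume the conclusion of Lemma 2.3(1), and (4.2).

(1) Let $a\ne0$, $d\ge\sigma(a)^2$ and $\kappa\le\eta/2$. Suppose $|D(ta/\sqrt d)|\le\kappa$ for $0<t\le e^K$. Then $s(a)^2\le e^{2K}d$. If $d=\sigma(a)^2$, then also
$$|z(a)|\le K,\qquad |z(a)|\le C(\varepsilon'+\kappa+\sqrt{x/n}).$$

(2) Suppose $M(b')\le M(b)$, and that $\log\sigma(b)$ and $\log\sigma(b')$ lie in $[-K-1,K+1]$. Then
$$\gamma\log\frac{\sigma(b')}{\sigma(b)}\le2\varepsilon'+|D(b)-D(b')|.$$

*Proof.* (1) By (4.1) and (4.2), $M(e^{-K}a/\sqrt d)\le\varepsilon_0+\frac72\eta<\beta$. If $d=\sigma(a)^2$, then likewise $M(e^Ka/\sqrt d)\ge1-\varepsilon_0-\frac72\eta>\beta$. Now (2.2) gives the bound on $s(a)$ and the bound $|z(a)|\le K$.

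In the case $d=\sigma(a)^2$, apply (4.1) to $b=a/s(a)$, for which $M(b)=\beta=m(0)$. This gives
$$2\gamma|z(a)|\le|m(z(a))-m(0)|\le\varepsilon'+\kappa+C\sqrt{x/n}.$$

(2) We may assume $\sigma(b')\ge\sigma(b)$. The left side is then at most $m_n(\log\sigma(b'))-m_n(\log\sigma(b))$. Apply (4.1) to $b$ and $b'$. ∎

We begin with the minimizing procedure, which is the simpler case.

**THEOREM 4.1.** There are constants $c_0,C$ with the following property. Let $x\ge1$ and $u=(p+x)/n$, and assume $\omega(u)\le c_0$. With probability at least $1-5e^{-x}$, every minimizing version satisfies

$$L_E(\hat\Sigma,\Sigma)\le C\{\omega(u)+\varepsilon\}.$$

*Proof.* Take $c_0<\omega(1)$. Then $u<1$, and $\omega(u)\ge u\,\omega(1)$ gives $x/n\le u\le C\omega(u)$. Let $J=\{j:uR_j^2\le1\}$. On the event of Lemma 2.3,

$$x/n+uv+N/n\le C\omega(u), \tag{4.3}$$

so (4.2) holds if $c_0$ is small. We also work on the event of Lemma 2.1 with $\mathcal E=R^p$, where

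$$|D(b)-D(b')|\le C\sqrt{uv}\,\sigma(b-b')\qquad\text{for all }b,b'. \tag{4.4}$$

For small $c_0$, Lemma 4.1(1) applies to every $a\ne0$, with $d=\sigma(a)^2$ and $\kappa=C\sqrt{uv}$. Thus $|z(a)|\le K$, and

$$e^{2z_i}-1-2z_i\le Cz_i^2\le C(\varepsilon'+uv). \tag{4.5}$$

Fix $i$, and put $b'=a_i/s_i$ and $b=(a_i-h_i)/s_i$. By (3.1), $s(b)\ge1$, so $M(b)\ge\beta=M(b')$. Moreover,

$$e^{-K}\le e^{-K}s(b)\le\sigma(b)\le\sigma(b')\le e^K,\qquad\sigma(b-b')\le e^K\alpha_i.$$

Let $\ell=\log(\sigma(b')/\sigma(b))=-\frac12\log(1-\alpha_i^2)$, so that $\alpha_i^2\le2\ell$. Lemma 4.1(2) and (4.4) give

$$\gamma\ell\le2\varepsilon'+C\sqrt{uv\,\ell}.$$

Hence $\ell\le C(\varepsilon'+uv)$. Insert this and (4.5) in Lemma 3.1(1), and use (4.3). ∎

Without outliers, global optimization is unnecessary. Call (1.1) a LOCAL VERSION if each $a_i$ is a local maximum or a local minimum of $s$ on the unit sphere of $V_i$. Both of the original procedures give local versions.

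**THEOREM 4.2.** There are constants $c_0,C$ with the following property. Let $\varepsilon=0$, $x\ge1$ and $B\ge1$, and assume $B(p+x)/n\le c_0$. With probability at least $1-3e^{-x}-P(n^{-1}\sum_jR_j^2>B)$, every local version satisfies

$$L_E(\hat\Sigma,\Sigma)\le CB(p+x)/n.$$

If $G$ has finite variance $\nu$, then $P(n^{-1}\sum_jR_j^2>B)\le\nu/B$.

*Proof.* Take $J=\{1,\dots,n\}$, so that $\varepsilon'=0$, and let $u=(p+x)/n$. With the stated probability we have $v\le2B$, Lemma 2.3(1) and (4.4). For small $c_0$, these imply (4.2), $|z(a)|\le K$ and (4.5), as before.

Fix $i$, and put $b_t=(a_i+th_i)/(s_i|a_i+th_i|)$. Since $h_i\perp a_i$ and $a_i^T\Sigma h_i=\alpha_i^2d_i$, we have, as $t\to0$,

$$\log\frac{\sigma(b_t)}{\sigma(b_0)}=t\alpha_i^2+O(t^2),\qquad\sigma(b_t-b_0)\le e^K|t|\alpha_i+O(t^2).$$

At a local maximum, (2.2) gives $M(b_t)\le M(b_0)$ for small $t$, and we let $t\downarrow0$ in Lemma 4.1(2). At a local minimum, $M(b_0)\le M(b_t)$, and we let $t\uparrow0$. In either case $\gamma\alpha_i^2\le C\sqrt{uv}\,\alpha_i$.

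Thus $\alpha_i^2\le Cuv\le\frac12$ for small $c_0$, and Lemma 3.1(1) gives the bound. The last assertion is Markov's inequality, since $ER_1^2=\nu$. ∎

For the maximizing procedure we now drop every restriction on $p$. Directions of very small dispersion are handled together, through the trace. For the others, Lemma 2.2 leaves a remainder that is bounded by the very error being estimated, and can be absorbed.

**THEOREM 4.3.** There are constants $c_0,C$ with the following property. Let $x\ge1$ and $u=(r+x)/n$, and assume $\omega(u)\le c_0$. With probability at least $1-5e^{-x}$, every maximizing version satisfies

$$L_F(\hat\Sigma,\Sigma)\le C\{\omega(u)+\varepsilon\}.$$

In particular, if $G$ has finite variance, then on the same event

$$\|\hat\Sigma-\Sigma\|_F\le C\Big\{\frac{\operatorname{tr}\Sigma}{\sqrt n}+\|\Sigma\|_F\sqrt{\frac xn+\varepsilon}\Big\}.$$

*Proof.* Let $J=\{j:uR_j^2\le1\}$, and work on the events of Lemmas 2.2 and 2.3. As in Theorem 4.1, (4.3) and (4.2) hold for small $c_0$. So it suffices to prove $L_F\le C(uv+\varepsilon')$.

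(1) *Bounds for the scale.* If $|a|=1$, $d\ge\sigma(a)^2$ and $0<t\le e^K$, then Lemma 2.2 with $b'=0$ gives $|D(ta/\sqrt d)|\le C\delta(d)$. Choose a constant $\delta_0$ that makes this at most $\eta/2$ when $\delta(d)\le\delta_0$, and put

$$d_*=\frac{2v\tau}{n\delta_0^2}.$$

For small $c_0$ we have $vx/n\le uv\le\delta_0^2/2$, so $\delta(d)\le\delta_0$ whenever $d\ge d_*$. Lemma 4.1(1) gives, for all unit vectors $a$,

$$\begin{gathered}
s(a)^2\le e^{2K}\max\{\sigma(a)^2,d_*\},\\
|z(a)|\le\min\{K,\ C(\varepsilon'+\delta(\sigma(a)^2))\}\quad\text{if }\sigma(a)^2\ge d_*.
\end{gathered}\tag{4.6}$$

If $\mu_i\ge d_*$, then (4.6) and the maximality of $a_i$ give $\mu_i\le e^{2K}s_i^2$. In all cases, therefore,

$$\mu_i\le e^{4K}\max(d_i,d_*). \tag{4.7}$$

Call $i$ small if $d_i<d_*$, and large otherwise.

(2) *Small indices.* We have $\rho(y)\le Cy^2$, and at most $2\eta n$ radii exceed $T_0$. So whenever $s_i>0$,

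$$\beta=M(a_i/s_i)\le\varepsilon+2\eta+\frac C{ns_i^2}\sum_{R_j\le T_0}(a_i^TX_j)^2.$$

Since $\beta-\varepsilon-2\eta\ge2\eta$, we may solve for $s_i^2$ and sum over $i$. By Lemma 2.3(3),

$$\sum_is_i^2\le\frac{CT_0^2}n\sum_j|AU_j|^2\le C\tau.$$

For small $i$, both $s_i^2$ and $\mu_i$ are at most $Cd_*$. Lemma 3.1(3) now gives

$$\sum_{i\text{ small}}\{(s_i^2-d_i)^2+2g_i^2\}\le Cd_*\sum_i(s_i^2+d_i)\le\frac{Cv\tau^2}n\le Cuv\|\Sigma\|_F^2. \tag{4.8}$$

(3) *One large index.* Put $\delta_i=\delta(d_i)$ and $w_i=|Q_{d_i}a_i|$. We claim that, for large $i$,

$$g_i^2\le Cd_i^2(\varepsilon'+\delta_i^2+\delta_iw_i). \tag{4.9}$$

We may assume $g_i>0$. Put

$$\xi=g_i/d_i,\qquad t=e^{-4K}\xi,\qquad y=P_{i+1}\Sigma a_i/g_i,\qquad a'=\frac{a_i+ty}{\sqrt{1+t^2}}.$$

By (4.7) and Lemma 3.1(3), $\xi\le e^{2K}$. Thus $t\le e^{-2K}$ and $t^2\le t\xi\le1$. The vector $a'$ is a unit vector of $V_i$, and $|a'-a_i|\le t$. Hence

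$$\sigma(a'-a_i)\le t\sqrt{\mu_i}\le e^{2K}t\sqrt{d_i}\le\sqrt{d_i}.$$

Since $y^T\Sigma a_i=g_i$, we also have

$$\frac{\sigma(a')^2}{d_i}\ge\frac{1+2t\xi}{1+t^2}\ge\frac{1+2t\xi}{1+t\xi}\ge1+\frac{t\xi}2.$$

Together these give $t\xi/6\le\log(\sigma(a')/\sigma(a_i))\le\log2$.

Let $b=a_i/s_i$ and $b'=a'/s_i$. Maximality and (2.2) give $M(b')\le\beta=M(b)$. Since $|z_i|\le K$, Lemma 4.1(2) applies. Use Lemma 2.2 with $d=d_i$, noting that $|Q_{d_i}a'|\le w_i+t$ and $\sqrt{d_i}/s_i\le e^K$. We obtain

$$\gamma t\xi/6\le2\varepsilon'+C\delta_i(t+w_i).$$

Thus $\xi^2\le C(\varepsilon'+\delta_i\xi+\delta_iw_i)$, which implies (4.9).

(4) *Summation.* Put $\Gamma^2=\sum_ig_i^2$. On the range of $Q_{d_i}$ the eigenvalues of $\Sigma$ are at most $d_i/2$. Hence $|\Sigma a_i-d_ia_i|\ge d_iw_i/2$. Lemma 3.1(2) and (3) give

$$\sum_id_i^2w_i^2\le8\Gamma^2,\qquad\sum_id_i^2\delta_i^2\le\frac vn(\tau^2+x\|\Sigma\|_F^2)=uv\|\Sigma\|_F^2. \tag{4.10}$$

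Sum (4.9) over the large indices, add (4.8), and apply the Cauchy–Schwarz inequality:

$$\Gamma^2\le C(\varepsilon'+uv)\|\Sigma\|_F^2+C\sqrt{uv}\,\|\Sigma\|_F\,\Gamma .$$

Hence $\Gamma^2\le C(\varepsilon'+uv)\|\Sigma\|_F^2$.

For large $i$, (4.6) gives $(s_i^2-d_i)^2\le Cd_i^2(\varepsilon'+\delta_i^2)$. By (4.10) and (4.8), $\sum_i(s_i^2-d_i)^2$ obeys the same bound as $\Gamma^2$. Lemma 3.1(2) completes the proof. ∎

**COROLLARY 4.1.** Keep $G$ fixed, and let $p$, $\Sigma$ and $\varepsilon\le\varepsilon_0$ vary with $n$, with $\varepsilon\to0$. No moments are assumed.

(1) If $p/n\to0$, then $L_E\to0$ a.s. for minimizing versions.

(2) If $r/n\to0$, then $L_F\to0$ a.s. for maximizing versions.

*Proof.* Take $x=2\log n$ and apply the Borel–Cantelli lemma. ∎

The principal components inherit these bounds. By the Hoffman–Wielandt inequality [8], the ordered eigenvalues satisfy $\sum_i(\hat\lambda_i-\lambda_i)^2\le\|\hat\Sigma-\Sigma\|_F^2$. If a block of consecutive eigenvalues of $\Sigma$ is at distance $\Delta>0$ from the others, its spectral projection is estimated with Frobenius error at most $2^{3/2}\|\hat\Sigma-\Sigma\|_F/\Delta$ ([20], Theorem 2). For fixed $\Sigma$ this recovers Theorem 4.5 of [13], now with rates.

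It remains to see that the sampling terms cannot be improved. The following lower bound is of a standard kind (compare [3]), and is included to match the losses used here.

**THEOREM 4.4.** Let $\Sigma_0$ be positive definite, and let $T$ be any estimator, possibly randomized, based on $n$ independent $N(0,\Sigma)$ observations. For some $\Sigma$ with $\frac12\Sigma_0\preceq\Sigma\preceq\frac32\Sigma_0$,

$$P\Big\{L_F(T,\Sigma)\ge\frac{c\,r(\Sigma_0)}{n+p}\Big\}\ge\frac14 ,$$

where $c$ is an absolute constant. If $T$ is positive definite, the same holds with $L_E$ and $p$ in place of $L_F$ and $r(\Sigma_0)$.

*Proof.* We may take $\Sigma_0=\operatorname{diag}(\lambda_i)$, with trace $\tau_0$. Let $B$ be a uniformly random symmetric sign matrix. For an absolute $C_0$, the set $\mathcal B=\{\|B\|_{op}\le C_0\sqrt p\}$ has probability at least $0.99$ ([18], Corollary 4.4.8). For $B\in\mathcal B$, put
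$$\Sigma_B=\Sigma_0^{1/2}(I+tB)\Sigma_0^{1/2},\qquad t=c_2/\sqrt{n+p}.$$
For a small absolute $c_2$, these matrices lie in the stated range.

If two members of $\mathcal B$ differ in one sign and its mirror image, the two sample laws have Kullback–Leibler divergence at most $Cnt^2$. By Pinsker's inequality their total variation distance is at most $0.1$, if $c_2$ is small. For each position $(i,l)$, such pairs carry mass at least $0.98$. So any sign estimate $\hat B$ has
$$P(B\in\mathcal B,\ \hat B_{il}\ne B_{il})\ge0.98\cdot0.45>0.4.$$
The variable

$$Z=1\{B\in\mathcal B\}\,\tau_0^{-2}\sum_{i,l}\lambda_i\lambda_l1\{\hat B_{il}\ne B_{il}\}$$

lies in $[0,1]$ and has mean at least $0.4$. Hence $P(Z\ge0.2)\ge\frac14$, and this remains true given some fixed $B\in\mathcal B$.

For $L_F$, let $\hat B$ minimize $\|T-\Sigma_{B'}\|_F$ over $B'\in\mathcal B$. Then
$$\|T-\Sigma_B\|_F^2\ge\tfrac14\|\Sigma_{\hat B}-\Sigma_B\|_F^2=t^2\tau_0^2Z,$$
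while $\|\Sigma_B\|_F\le\frac32\|\Sigma_0\|_F$.

For $L_E$, affine invariance of the loss lets us take $\Sigma_0=I$. The sum $L_E(T,\Sigma)+L_E(T,\Sigma')$ is smallest at $T=(\Sigma+\Sigma')/2$. By strong concavity of $\log\det$ on the stated range,

$$p\{L_E(T,\Sigma)+L_E(T,\Sigma')\}\ge2\log\det\tfrac{\Sigma+\Sigma'}2-\log\det\Sigma-\log\det\Sigma'\ge c\|\Sigma-\Sigma'\|_F^2 .$$

Letting $\hat B$ minimize $L_E(T,\Sigma_{B'})$ therefore gives $L_E(T,\Sigma_B)\ge cpt^2Z$. ∎

Thus, for normal data and $n\ge Cp$, both rates are optimal in a neighbourhood of every $\Sigma_0$. For arbitrary $p$, apply the theorem with $\Sigma_0=I_q$, where $2\le q\le\min(n,p)$. Append $p-q$ independent coordinates of variance $1/p$, which act only as randomization. The resulting matrices have $r\le16q$, and their squared Frobenius norms are at most doubled. So every estimator has worst-case loss $L_F$ of order at least $q/n$ over the matrices with $r\le16q$.

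## 5. Robustness Uniform in the Dimension

Let $F_0$ be the law of $X$. Write $\|F-F_0\|_{\mathcal H}$ for the largest difference between the probabilities that $F$ and $F_0$ give to a half-space. The first result applies to general scales, as does the consistency theorem of [13].

**THEOREM 5.1.** Let $S$ be any scale equivariant functional that is weakly continuous at $G$, with $S(G)=1$. As $\|F-F_0\|_{\mathcal H}\to0$, we have $L_E\to0$ for minimizing versions and $L_F\to0$ for maximizing versions. For fixed $G$, the convergence is uniform in $p$ and $\Sigma$. In particular, for samples with $o(n)$ replaced points and $p=o(n)$, these losses tend to zero in probability.

*Proof.* For every $a\ne0$, the law $F^{a/\sigma(a)}$ is within Kolmogorov distance $\|F-F_0\|_{\mathcal H}$ of $G$. So $\sup_a|z(a)|\to0$ at a speed depending only on $S$ and $G$, and Theorem 3.1 applies. For samples, symmetrization and (F2) give $E\|F-F_0\|_{\mathcal H}\le C\sqrt{p/n}+o(1)$. ∎

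We return to the M-scale (2.1) and show that the dependence on $\varepsilon$ in Section 4 is the true one for these functionals.

**THEOREM 5.2.** Let $F=(1-\varepsilon)F_0+\varepsilon H$, with $0<\varepsilon\le\varepsilon_0$. Let $L$ denote $L_E$ for the minimizing procedure and $L_F$ for the maximizing procedure.

(1) For all $p$, $\Sigma$ and $H$, every version has $L\le C\varepsilon$.

(2) Let $p=2q$ and $\Sigma=\operatorname{diag}(2I_q,I_q)$. For each procedure there is an $H$ such that every version has $L\ge c\varepsilon$.

*Proof.* (1) Here $|M(b)-m(\log\sigma(b))|\le\varepsilon$. As in Lemma 4.1, $|z(a)|\le K$ and $2\gamma|z(a)|\le\varepsilon$. Apply Theorem 3.1.

(2) Let $H$ be the law of $\Lambda\Pi W$, where $\Lambda>0$ and $\Pi$ is an orthogonal projection of rank $q$. For unit $a$ we have $e^{-K}\le s(a)\le2e^K$. With the convention $m(-\infty)=0$, (2.2) reads

$$(1-\varepsilon)\{m(z(a))-\beta\}=\varepsilon\{\beta-m(\log(\Lambda|\Pi a|/s(a)))\}.$$

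Choose a constant $B\ge2e^K$ with $m(K-\log B)\le\beta/2$. The right side is nonpositive if $\Lambda|\Pi a|\ge B$, and at least $\varepsilon\beta/2$ if $\Lambda|\Pi a|\le1/B$. Since $m'$ is bounded, there is $\theta>0$ with $\theta^2=c_3\varepsilon\le\frac14$ such that

$$\Lambda|\Pi a|\ge B\Rightarrow s(a)\ge\sigma(a),\qquad\Lambda|\Pi a|\le1/B\Rightarrow s(a)^2\le(1-\theta^2)\sigma(a)^2. \tag{5.1}$$

Let $i\le q$. Then $\dim V_i>q$, so $V_i$ meets every $q$-dimensional subspace nontrivially.

For the maximizing procedure, let $\Pi$ project on the last $q$ coordinates, and take $\Lambda=B/\theta$. Since $V_i$ meets both eigenspaces of $\Sigma$, it contains a unit vector $a$ with $|\Pi a|=\theta$. So $s_i^2\ge2-\theta^2$ by (5.1). The second part of (5.1) then forces $|\Pi a_i|>\theta/B^2$. Hence

$$|(\hat\Sigma-\Sigma)a_i|\ge(s_i^2-1)|\Pi a_i|\ge\frac{3\theta}{4B^2}.$$

For the minimizing procedure, let the kernel of $\Pi$ be spanned by $\theta e_l+\sqrt{1-\theta^2}\,e_{q+l}$, $l\le q$, where the $e_l$ are the coordinate vectors. Take $\Lambda=4B/\theta$. A unit vector $a$ in the kernel has $s(a)^2\le(1-\theta^2)(1+\theta^2)<1$. So $s_i<1\le\sigma(a_i)$, and (5.1) forces $|\Pi a_i|<\theta/4$. The first $q$ coordinates of $a_i$ therefore have length at least $\theta|(I-\Pi)a_i|-\theta/4\ge\theta/2$. Hence

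$$|(\hat\Sigma-\Sigma)a_i|\ge(2-s_i^2)\theta/2\ge\theta/2.$$

In both cases, summing over $i\le q$ gives $\|\hat\Sigma-\Sigma\|_F^2\ge cp\varepsilon$. The eigenvalues of $\hat\Sigma$ and $\Sigma$ lie in $[e^{-2K},4e^{2K}]$, so either loss is at least $c\|\hat\Sigma-\Sigma\|_F^2/p$. ∎

## 6. Some Comments

(1) Li and Chen obtain asymptotic affine equivariance for each fixed transformation. The loss $L_E$ is affinely invariant, and the events needed in Theorems 4.1 and 4.2 depend only on $W_1,\dots,W_n$, since Lemma 2.3(3) is not used there. Those two bounds therefore hold simultaneously for all nonsingular $A$, including ill-conditioned matrices chosen after seeing the data.

(2) The optimality proved here concerns the sampling terms in two particular losses. Other estimators have guarantees in operator norm, for example Tyler's estimator [7]. Some also depend more favourably on $\varepsilon$ at the normal model [1], [4]. Theorem 5.2 shows that the PP functionals, with the scales (2.1), cannot share that advantage. No optimality is claimed when the variance is infinite.

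(3) With finite variance and no outliers, Theorem 4.2 gives $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{op}\to0$ in probability when $p^2=o(n)$. Whether $p=o(n)$ suffices in this norm is left open. The cost of computing a version is also not addressed.

## 7. Acknowledgments

The estimator and the questions studied here come from [13]. The martingale step in Lemma 2.1 is the sub-Gaussian form of the bounded differences method, as in [11] and [15]. Balancing a quadratic drift against empirical increments is the usual route to rates for M-estimators [17]. Inequality (3.1) treats each minimizing step as an S-regression in the sense of [16], and a bias of order $\sqrt\varepsilon$ is familiar for such regression estimates [19]. Theorem 4.4 uses Assouad's method.
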